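# Binned Posterior Averaging for Bayesian Inverse Problems: A Nonlocal Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We split $M$ measurements of a forward map into $n$ bins of size $m$, average the single-measurement posteriors within each bin, and use this average as the prior for the next bin. The limit law of the result is determined for $n\to\infty$ and $m/\log^2 n\to\infty$. We assume Gaussian noise, a bounded forward map, and a prior whose image has, near the true response, a positive continuous density on a $C^2$ manifold. The limit is Gaussian and changes character at $m\asymp M^{1/3}$. For much smaller bins, its covariance is given by the Fisher information. For much larger bins, it is given by an obstacle problem, and it can depend on the curvature of the forward map and on remote parts of the support of the prior. For $M^{1/2}\ll m\ll M$, responses bounded away from the true one retain mass of exact order $(m/M)^{1/2}$ if and only if an explicit quadratic polynomial takes a negative value on the set of possible responses.

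## 1 Introduction

Gantner, Schillings and Schwab [5] treat Bayesian inverse problems with many measurements by *averaging single-measurement posteriors*, and they reduce the cost by *binning the data*. All their bins start from the same prior. As the number $M$ of measurements grows, the average therefore tends to an expectation over the noise and does not concentrate at the truth. We ask what is obtained if *each bin passes its average on to the next bin as a prior*. Bins of size $m=1$ give the full Bayesian posterior, and one bin of size $M$ gives the plain average.

We answer this question for $n=M/m\to\infty$ and $m/\log^2n\to\infty$, with Gaussian noise and under the local regularity condition of Section 2. The result is asymptotically Gaussian around the true response (Theorem 1). For $m\ll M^{1/3}$, the approximating Gaussian has $m^2/M$ times the inverse Fisher information as its covariance. For $m\gg M^{1/3}$, the covariance is $(m/M)^{1/2}\Sigma$, where $\Sigma$ comes from an obstacle problem posed on the whole set of possible responses. A gradient flow connects the two regimes.

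We also give an explicit criterion for the obstacle to be active. When it is, responses that the data exclude keep a polynomially small mass and enlarge $\det\Sigma$, although the model is well specified. We compute this mass and the resulting error in smooth quantities of interest. This is done for the mean over all bins if $m\gg M^{1/3}$, and for the last bin if $m\gg M^{1/2}$ (Theorem 2).

The recursion is known in distributed inference as arithmetic fusion of beliefs. The closest earlier work is by Kayaalp, İnan, Telatar and Sayed [7]. They determine the exponential decay rate of false hypotheses when there are finitely many of them and $m$ is fixed. For geometric fusion, Wu and Uribe [11] prove Bernstein–von Mises theorems. The recursion is also one pass of the ordered-subsets version [6] of the Richardson–Lucy iteration [8, 10]. Sparse limits of that iteration are studied in [9], and $O(n^{-1}\log n)$ bounds on the objective of multiplicative updates over measures are proved in [3]. Slow convergence of EM for overspecified mixtures is well known [4]. To our knowledge, the joint limit in $m$ and $n$ and its dependence on the global geometry are new. The proof uses the variational inequalities of Brezis [2]. A finite-dimensional relative of our obstacle problem appears in Berthier's analysis [1] of multiplicative dynamics.

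## 2 Bayesian Inversion with Binned Data

Let $\mu_0$ be a prior on $U=[-1,1]^{\mathbb J}$, with $\mathbb J$ finite or countable, and let $\mathscr G:U\to\mathbb R^K$ be bounded and continuous. The data are
$$\delta_i=\mathscr G(\mathbf y_0)+\eta_i,\qquad i=1,\dots,M=nm,$$
with independent $\eta_i\sim\mathscr N(0,\Gamma)$ and $\Gamma$ positive definite. Write $\mu^\delta$ for the posterior obtained from a prior $\mu$ and the single datum $\delta$. We study
$$\mu_{k+1}=\frac1m\sum_{i=km+1}^{(k+1)m}\mu_k^{\delta_i},\qquad k=0,\dots,n-1. \tag{1}$$

The likelihood depends on $\mathbf y$ only through the normalized response $x=\Gamma^{-1/2}(\mathscr G(\mathbf y)-\mathscr G(\mathbf y_0))$. Hence (1) preserves the conditional law of $\mathbf y$ given $x$, and it suffices to study the law $\nu_k$ of $x$ under $\mu_k$. Let $S$ be the support of $\nu_0$, and let $B\supset S$ be a closed ball centered at $0$. We write $\nu(F)=\int F\,d\nu$. The letters $c,C$ denote positive constants independent of $k,m,n$.

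**Assumption 1.** There are a subspace $T\subset\mathbb R^K$ of dimension $d\ge1$, a closed ball $T_0\subset T$ centered at $0$, and an open neighborhood $O$ of $0$ in $\mathbb R^K$ such that $\nu_0|_O$ is the image of $\rho(s)\,ds$ on $T_0$ under $\chi(s)=s+f(s)$. Here $\rho$ is continuous and positive, and $f:T_0\to T^\perp$ is $C^2$ with $f(0)=0$ and $Df(0)=0$.

This assumption is in force throughout, and $P$ denotes the orthogonal projection onto $T$.

*Remark 1.* Assumption 1 holds with $d=K$, for any $\mathbb J$, if $\nu_0$ has a positive continuous Lebesgue density near $0$.

It holds with $d=\#\mathbb J\le K$ for the uniform prior if $\mathscr G$ is $C^2$, $\mathbf y_0$ is interior, $D\mathscr G(\mathbf y_0)$ is injective, and no other parameter has the response $\mathscr G(\mathbf y_0)$. In that case $s=Px$ is a local coordinate for $\mathbf y$. Covariance $I$ in $s$ corresponds to the inverse Fisher information $(D\mathscr G^\top\Gamma^{-1}D\mathscr G)^{-1}$ at $\mathbf y_0$.

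Let $C_0^2$ be the space of $V\in C^2(B)$ with $V(0)=0$, and put
$$a(V)=\nabla(V\circ\chi)(0)\in T,\qquad A(V)=\nabla^2(V\circ\chi)(0).$$
If $a(V)=0$, then $|V(x)|\le C\|V\|_{C^2}|x|^2$ on $S$. Define the convex functional
$$\Psi(V)=\begin{cases}-\frac12\log\det A(V)&\text{if }V\ge0\text{ on }S\text{ and }A(V)\succ0,\\ +\infty&\text{otherwise.}\end{cases}$$
Note that $\Psi(V)<\infty$ implies $a(V)=0$.

Let $\mathscr H$ be the Fock space of real power series $G=\sum_{|\alpha|\ge1}G_\alpha x^\alpha$ with $\|G\|^2=\sum\alpha!\,G_\alpha^2<\infty$. It embeds continuously into every $C^r(B)$, and
$$G(x)=\langle G,R_x\rangle,\qquad R_x(x')=e^{x\cdot x'}-1.$$
For a finite positive measure $\nu$ on $B$, set $h_\nu=\int R_x\,\nu(dx)$, so that $\langle h_\nu,G\rangle=\nu(G)$.

**Lemma 1.** *We have $|\nu(x)|+\nu(|x|^2)\le C\|h_\nu\|$, and $|\nu(V)|\le C\|h_\nu\|\,\|V\|_{C^2}$ for $V\in C_0^2$. Every bounded family of functions $h_\nu$ is relatively compact in $\mathscr H$.*

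*Proof.* The first bound follows from $\|h_\nu\|^2=\sum_{|\alpha|\ge1}\nu(x^\alpha)^2/\alpha!$, and the second then follows from Taylor's formula. For $|\alpha|\ge2$ we have $|\nu(x^\alpha)|\le C^{|\alpha|}\nu(|x|^2)$. Thus the tails of the series are uniformly small on bounded families. ∎

## 3 Approximation of the Averaged Posteriors

We first need a form of Laplace's method that allows the limiting potential to vanish away from the origin. For $\beta\ge1$ and $V\in C_0^2$, put
$$\Phi(V)=\log\nu_0(e^{-V}),\qquad \Psi_\beta(V)=\Phi(\beta V)+\frac d2\log\frac{\beta}{2\pi}-\log\rho(0).$$

**Lemma 2.** *(i) For $V\in C_0^2$ and $b>0$,*
$$\Psi_\beta(V)\ge-C-\tfrac d2\log(1+\|V\|_{C^2}),\qquad \Psi_\beta(b|x|^2)\le C-\tfrac d2\log b.$$

*Now let $\beta\to\infty$ and $V_\beta\to V$ in $C_0^2$.*

*(ii) We have $\liminf\Psi_\beta(V_\beta)\ge\Psi(V)$. If $\Psi_\beta(V_\beta)$ is bounded above, then $a(V_\beta)=O(\beta^{-1/2})$.*

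*(iii) If $a(V_\beta)=0$ and $V\ge c|x|^2$ on $S$, then $\Psi_\beta(V_\beta)\to\Psi(V)$.*

*(iv) Suppose $\Psi_\beta(V_\beta)\to\Psi(V)<\infty$. Under the probability measures proportional to $e^{-\beta V_\beta}\nu_0$, the mass of $O$ tends to one, and the law of $\sqrt\beta\,Px$ tends to $\mathscr N(0,A(V)^{-1})$ in total variation.*

*Proof.* For the lower bound in (i), integrate over $|s|\le c\,(\beta(1+\|V\|_{C^2}))^{-1/2}$ and pair $s$ with $-s$. On this ball, $\beta V(\chi(s))+\beta V(\chi(-s))\le C$. The upper bound follows from $\nu_0(|x|\le r)\le Cr^d$.

With $w=\sqrt\beta\,s$, the contribution of $O$ to $e^{\Psi_\beta(V_\beta)}$ is $\int_T g_\beta\,dw$, where
$$g_\beta(w)=(2\pi)^{-d/2}\exp\big(-b_\beta\cdot w-\tfrac12w\cdot A(V)w+o(1)\big),\qquad b_\beta=\sqrt\beta\,a(V_\beta),$$
uniformly on bounded sets.

Consider a subsequence on which $\Psi_\beta(V_\beta)$ is bounded above. Then $V\ge0$ on $S$, since otherwise $\Phi(\beta V_\beta)$ would grow linearly. Integration over $|w|\le1$ shows that $b_\beta$ is bounded. Along a further subsequence with $b_\beta\to b$, Fatou's lemma gives $A(V)\succ0$ and
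$$\liminf\log\int g_\beta\,dw\ \ge\ \Psi(V)+\tfrac12\,b\cdot A(V)^{-1}b.$$
This proves (ii). In the situation of (iv), it forces $b=0$ and a vanishing contribution from $S\setminus O$, so Scheffé's lemma applies. In (iii), eventually $V_\beta\ge\frac c2|x|^2$ on $S$, and dominated convergence applies. ∎

Put $z_i=\Gamma^{-1/2}\eta_i$, $e_x(z)=\exp(x\cdot z-|x|^2/2)$ and $L_k(z)=\int e_x(z)\,\nu_k(dx)$. Then (1) reads
$$\nu_{k+1}=D_k\nu_k,\qquad D_k(x)=\frac1m\sum_{i=km+1}^{(k+1)m}\frac{e_x(z_i)}{L_k(z_i)}.$$
Hence $\nu_k=e^{-V_k-\Phi(V_k)}\nu_0$, where
$$V_k=-\sum_{j<k}\log\frac{D_j}{D_j(0)},\qquad \Phi(V_k)=-\sum_{j<k}\log D_j(0). \tag{2}$$
We abbreviate
$$h_k=h_{\nu_k},\qquad \varepsilon_k=\|h_k\|\in(0,C],\qquad H_k=\sum_{j<k}h_j,\qquad q(x)=\tfrac12\big(e^{|x|^2}-1\big).$$

**Proposition 1.** *Let $n\to\infty$ and $m/\log^2n\to\infty$. There are deterministic even functions $\kappa_m\in C_0^2$ with $m\kappa_m\to q$ in $C_0^2$ such that the following hold.*

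*(a) We have $V_k=H_k+k\kappa_m+r_k$, where $\varrho=\max_{k\le n}\|r_k\|_{C^2}$ satisfies*
$$\varrho=o_P(\sqrt n),\qquad \sum_{k<n}(\varepsilon_k^2+\varrho\,\varepsilon_k)=o_P(n).$$

*(b) Uniformly in $0\le j\le l\le n$,*
$$\Phi(V_j)-\Phi(V_l)\ge\sum_{k=j}^{l-1}\varepsilon_k^2\max\{c,\,1-C\varepsilon_k\}-o_P(1).$$

*(c) If $m/n\to\infty$, then $\log(\varepsilon_n^2/\varepsilon_j^2)\le C\sum_{k=j}^{n-1}\varepsilon_k^2+o_P(1)$, uniformly in $j\le n$.*

In particular, $\kappa_m\ge|x|^2/(4m)$ on $B$ for large $m$.

*Proof.* **One bin.** Condition on the earlier bins and drop the index $k$. Let $\mathscr W$ be the $L^2$ Sobolev space on $B$ of a fixed integer order greater than $K/2+2$. It is a Hilbert space and an algebra, and it embeds into $C^2(B)$. Write $\mathcal O(b)$ for a random function whose $\mathscr W$-norm is at most $C_pb$ in $L^p$ for every $p<\infty$, uniformly in $\nu$ and $m$. Such bounds multiply, by Hölder's inequality. By the Marcinkiewicz–Zygmund inequality, a centered mean of $m$ independent $\mathcal O(b)$ terms is $\mathcal O(bm^{-1/2})$.

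The functions $e_x(z)^{\pm1}$, $L(z)^{\pm1}$ and the relevant $x$-derivatives of $e_x(z)$ are bounded by $Ce^{C|z|}$. Lemma 1 gives $|L(z)-1|\le C\varepsilon e^{C|z|}$. From $\mathbb E[e_xe_{x'}]=e^{x\cdot x'}$ we get
$$\mathbb E[e_x(L-1)]=h(x),\qquad \mathbb E(L-1)^2=\varepsilon^2.$$
Since $1/L=1-(L-1)+(L-1)^2/L$, it follows that
$$\bar D:=\mathbb ED=1-h+\mathbb E\big[e_x(L-1)^2/L\big]=1-h+\mathcal O(\varepsilon^2). \tag{3}$$
Let $D^0$ be the mean of $e_x(z_i)$ over the bin. Then $D^0(0)=1$ and
$$D^0-1=\mathcal O(m^{-1/2}),\qquad D-D^0=\bar D-1+\mathcal O(\varepsilon m^{-1/2}). \tag{4}$$

Let $F$ be any convex combination of $1$, $D^0$ and $D$. By Jensen's inequality, $1/F$ is bounded by the bin mean of $Ce^{C|z_i|}$. The derivatives of $F$ obey the same bound. Thus $1/F=\mathcal O(1)$, and hence $1/F=1+\mathcal O(\varepsilon+m^{-1/2})$. Integrating $1/F$ along the segment from $D^0$ to $D$ gives
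$$\log D=\log D^0-h+\mathcal O(\varepsilon^2+\varepsilon m^{-1/2}). \tag{5}$$
Taylor's formula similarly gives
$$\log D^0=(D^0-1)-\tfrac12(D^0-1)^2+\mathcal O(m^{-3/2}).$$
Define $\kappa_m=-\mathbb E\log D^0$; this is the decay rate that occurs in [7] for finitely many hypotheses. It is even, and $m\kappa_m\to q$ because $\mathbb E(D^0-1)^2=2q/m$.

At $x=0$, Jensen's inequality yields
$$\mathbb E\log D(0)\ge\mathbb E[L-1-\log L]\ge\tfrac12\,\mathbb E\frac{(L-1)^2}{\max(1,L)^2}\ge c\varepsilon^2. \tag{6}$$
The last step uses Cauchy–Schwarz and $\mathbb E[(L-1)^2\max(1,L)^2]\le C\varepsilon^2$. By (3) and (4), we have $\bar D(0)\ge1$, $\bar D(0)=1+\varepsilon^2+O(\varepsilon^3)$ and $D(0)-\bar D(0)=\mathcal O(\varepsilon m^{-1/2})$. Using $\log D\ge(D-1)-(D-1)^2/D$ for the mean, we obtain
$$\mathbb E\log D(0)\ge\varepsilon^2(1-C\varepsilon-C/m),\qquad \operatorname{Var}\log D(0)\le C\varepsilon^2/m. \tag{7}$$

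**Summation over the bins.** By (5), $\mathbb E\|V_n\|_{C^2}\le Cn$. Therefore (2), (6) and Lemma 2(i) give
$$c\,\mathbb E\sum_{k<n}\varepsilon_k^2\le-\mathbb E\,\Phi(V_n)\le C\log n. \tag{8}$$
In particular, $\mathbb E\sum_{k<n}\varepsilon_k\le C\sqrt{n\log n}$. The functions $\log D_k^0+\kappa_m$ are independent, centered and $\mathcal O(m^{-1/2})$. Doob's inequality in $\mathscr W$ and (5) now give
$$\mathbb E\varrho\le C\Big(\log n+\sqrt{n\log n/m}\Big)=o\Big(\sqrt{n/\log n}\Big).$$
This proves (a).

By (7) and (8), the martingale part of $\sum_k\log D_k(0)$ has variance $O(m^{-1}\log n)$, and $\sum_k\varepsilon_k^2/m=o_P(1)$. So (b) follows from (6), (7) and Doob's inequality.

For (c), return to one bin and define
$$QF=\int(R_x-h)\,(F(x)-F(0))\,\nu(dx).$$
Then $h_{k+1}=h+QD$ and $Q1=0$. Cauchy–Schwarz and Lemma 1 give
$$\|QF\|\le C\nu(|x|^2)\|F\|_{\mathscr W}\le C\varepsilon\|F\|_{\mathscr W}.$$
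Moreover, $\langle h,Qh\rangle=\operatorname{Var}_\nu(h)\ge0$. With (3) and $\log(1+t)\le t$, we find
$$\log\frac{\varepsilon_{k+1}^2}{\varepsilon^2}\le C\varepsilon^2+C\|D-\bar D\|_{\mathscr W}^2+\frac{2\langle h,Q(D-\bar D)\rangle}{\varepsilon^2}.$$
The second term has mean $O(1/m)$. The third is a martingale difference with variance $O(1/m)$. If $n/m\to0$, the partial sums of both are uniformly $o_P(1)$. ∎

## 4 The Limit Law of Binned Averaging

**Formulation of the Limit Problem.** Fix $\lambda\in[0,\infty)$. We seek a continuous curve $u:[0,1]\to\mathscr H$, locally absolutely continuous on $(0,1]$, with $u(0)=0$. Writing $v(t)=u(t)+\lambda tq$, we require for almost every $t$ that $\Psi(v(t))<\infty$ and
$$\langle\dot u(t),u(t)-G\rangle+\Psi(v(t))\le\Psi(G+\lambda tq)\qquad\text{for all }G\in\mathscr H. \tag{9}$$
This is the gradient flow of $-\frac12\log\det A(v)$ under the constraint $v\ge0$ on $S$. It involves the prior only through $S$.

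**Theorem 1 (Limit Law).** *Under Assumption 1, problem (9) has a unique solution for every $\lambda\in[0,\infty)$. Let*
$$n\to\infty,\qquad m/\log^2n\to\infty,\qquad \sqrt n/m=\sqrt{M/m^3}\to\lambda\in[0,\infty].$$
*If $\lambda<\infty$, put $\beta=\sqrt n$. If $\lambda=\infty$, put $\beta=n/m$ and $v(t)=tq$. Then $\Psi(v(1))<\infty$, and the following hold in probability.*

*(a) $-\beta^{-1}\log(d\nu_n/d\nu_0)\to v(1)$ uniformly on $S$.*

*(b) $\nu_n(O)\to1$, and the law of $\sqrt\beta\,Px$ under $\nu_n$ tends to $\mathscr N(0,A(v(1))^{-1})$ in total variation.*

*(c) If $\lambda<\infty$, then $H_n/\sqrt n\to u(1)$ in $\mathscr H$.*

*Proof.* Given two solutions $u,\tilde u$, test each inequality with the other solution and add. This gives $\frac d{dt}\|u-\tilde u\|^2\le0$, hence uniqueness. Existence will follow from Step 2, applied to any sequence $(n,m)$ with the given $\lambda$.

Every subsequence has a further subsequence along which the $o_P$ statements of Proposition 1 hold almost surely. Since the claimed limits are deterministic and unique, we may fix such a realization and pass to further subsequences freely.

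Put $\psi_k=\Psi_\beta(V_k/\beta)$. For $G\in\mathscr H$, Jensen's inequality gives
$$\Phi(G+k\kappa_m)-\Phi(V_k)=\log\nu_k\big(e^{H_k-G+r_k}\big)\ge\langle h_k,H_k-G\rangle-C\varrho\,\varepsilon_k.$$
Also,
$$2\langle h_k,H_k-G\rangle=\|H_{k+1}-G\|^2-\|H_k-G\|^2-\varepsilon_k^2.$$
Summing and using Proposition 1(a), we obtain, uniformly in $G$ and $j\le l\le n$,
$$\tfrac12\|H_l-G\|^2-\tfrac12\|H_j-G\|^2+\sum_{k=j}^{l-1}\psi_k\le\sum_{k=j}^{l-1}\Psi_\beta\Big(\frac{G+k\kappa_m}{\beta}\Big)+o(n). \tag{10}$$
The terms on the right are nonincreasing in $k$, since $\kappa_m\ge0$.

*Step 1: a priori bounds.* Take $j=0$ and $G=\sqrt n\,|x|^2$. For either choice of $\beta$,
$$\frac{G+k\kappa_m}{\beta}\ge\frac{k+1}{4n}|x|^2\qquad(k<n).$$
By Lemma 2(i), the right side of (10) is at most $Cn$.

Let $X=\max_{k\le n}\|H_k\|/\sqrt n$. Then $\|V_k/\beta\|_{C^2}\le C(1+X)$, so $\psi_k\ge-C-\frac d2\log(1+X)$. Thus (10) gives $X^2\le C+C\log(1+X)$, whence $X\le C$. It also gives $\sum_{k<l}\psi_k\le Cn$. By Proposition 1(b), $\psi_l\le\psi_k+o(1)$ for $k\le l$. These facts and a second use of Proposition 1(b) yield, for $1\le l\le n$,
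$$\|H_l\|\le C\sqrt n,\qquad -C\le\psi_l\le Cn/l,\qquad \sum_{k=l}^{n-1}\varepsilon_k^2\le Cn/l. \tag{11}$$

*Step 2: convergence of the potentials.* We claim that
$$V_{\lfloor tn\rfloor}/\beta\to v(t)\quad\text{in }C_0^2,\qquad 0<t\le1. \tag{12}$$
For $\lambda=\infty$ this follows from (11) and Proposition 1(a), because $\sqrt n=o(\beta)$.

For $\lambda<\infty$, let $u^n$ be the piecewise linear curve with $u^n(k/n)=H_k/\sqrt n$. By Lemma 1 and (11), its values lie in a fixed compact set, and $\int_t^1\|\dot u^n\|^2\le C/t$ for $t\ge1/n$. Taking $j=0$ and $G=\zeta\sqrt n\,|x|^2$ with $\zeta>0$ in (10) gives
$$\|u^n(t)\|^2\le C\zeta^2+Ct(1+|\log\zeta|)+o(1).$$
By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous curve $u$ with $u(0)=0$, locally absolutely continuous on $(0,1]$. Now (12) holds with $v=u+\lambda tq$. Lemma 2(ii) and (11) show that $\Psi(v(t))$ is finite for all $t\in(0,1]$. It is therefore continuous in $t$.

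It remains to check (9). Let $0<t<t'\le1$, and let $G$ satisfy $\Psi(G+\lambda tq)<\infty$. Use $\sqrt n\,(G+\zeta|x|^2)$ in (10), with $j=\lfloor tn\rfloor$ and $l=\lfloor t'n\rfloor$, and bound each term on the right by the first. Apply Lemma 2(iii) on the right, and Lemma 2(ii) with Fatou's lemma on the left. Letting $\zeta\downarrow0$ gives
$$\tfrac12\|u(t')-G\|^2-\tfrac12\|u(t)-G\|^2+\int_t^{t'}\Psi(v(\tau))\,d\tau\le(t'-t)\,\Psi(G+\lambda tq).$$
Dividing by $t'-t$ and letting $t'\downarrow t$ yields (9) at every point of differentiability of $u$. This proves existence, (12) and (c). Since $\Phi(V_n)=O(\log\beta)$ by (11), it also proves (a).

*Step 3: convergence of the normalizations.* The limit (12) alone does not locate the mass of $\nu_n$, since $v(1)$ may have several zeros. We show that
$$\psi_{\lfloor t'n\rfloor}\to\Psi(v(t')),\qquad 0<t'\le1. \tag{13}$$
The lower bound is Lemma 2(ii). For the upper bound, fix $t\in(0,t')$ and take $j,l$ as above. Lemma 2(ii) and (11) give $a(V_j)=O(\sqrt\beta)$. Since $\beta=o(n)$ and $a(\kappa_m)=0$, it follows that $a(H_j)=o(\sqrt n)$. Choose
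$$G=H_j-a(H_j)\cdot x+\zeta\sqrt n\,|x|^2.$$
Then $a(G+j\kappa_m)=0$. The functions $(G+j\kappa_m)/\beta$ converge to $v(t)+\zeta|x|^2$ if $\lambda<\infty$, and to $tq$ if $\lambda=\infty$. In both cases Lemma 2(iii) applies, with a limit at most $\Psi(v(t))$. Using $\psi_l\le\psi_k+o(1)$ in (10), we get
$$\limsup\psi_l\le\Psi(v(t))+\frac{C\zeta^2}{t'-t}.$$
Letting $\zeta\downarrow0$ and then $t\uparrow t'$ proves (13). Lemma 2(iv) now gives (b). ∎

For $m\ll M^{1/3}$, the limit is classical. Since $A(q)=I$, the approximating Gaussian has covariance $(m^2/M)I$. By (a), each set $\{|x|>r\}$ with $r>0$ has mass at most $e^{-c_rM/m^2}$ with probability tending to one. Without curvature, the whole transition is explicit.

**Corollary 1.** *Suppose that $D^2f(0)=0$, which is automatic if $d=K$. Let $n\to\infty$ and $m/\log^2n\to\infty$, and define $\theta>0$ by*
$$\theta-\log(1+\theta)=M/m^3.$$
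*Then the law of $\sqrt{m\theta}\,Px$ under $\nu_n$ tends to $\mathscr N(0,I)$ in total variation, in probability.*

*Proof.* By passing to subsequences, we may assume $\sqrt n/m\to\lambda$. If $\lambda=\infty$, then $m\theta\sim n/m$. Otherwise let $\alpha$ be the positive solution of $\dot\alpha=\lambda+1/\alpha$ with $\alpha(0)=0$, and put $u(t)=\frac12(\alpha(t)-\lambda t)|Px|^2$. Then $v\ge0$, $A(v)=\alpha I$ and $\langle\dot u,G\rangle=\operatorname{tr}A(G)/(2\alpha)$. So (9) follows from the concavity of $\log\det$.

For $\lambda>0$, integration gives $\lambda\alpha(1)-\log(1+\lambda\alpha(1))=\lambda^2$. For $\lambda=0$, it gives $\alpha(1)=\sqrt2$. In both cases $\sqrt n\,\alpha(1)\sim m\theta$. ∎

**The Obstacle Problem for Large Bins.** Fix orthonormal coordinates on $T$. For a symmetric $d\times d$ matrix $W$, define the quadratic polynomial
$$p_W(x)=Px\cdot WPx+x\cdot\sum_{i,j}W_{ij}\,\partial_i\partial_jf(0).$$
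Since $\langle x^\alpha,G\rangle=\partial^\alpha G(0)$, the chain rule gives $\langle p_W,G\rangle=\operatorname{tr}(WA(G))$.

**Proposition 2.** *The functional $J(G)=\frac14\|G\|^2+\Psi(G)$ has a unique minimizer $u_*$ in $\mathscr H$, and $u(t)=\sqrt t\,u_*$ solves (9) for $\lambda=0$. Put $\Sigma=A(u_*)^{-1}$. There is a finite positive measure $\Lambda$ on the compact set $Z=\{x\in S\setminus\{0\}:u_*(x)=0\}$ such that, for $G\in\mathscr H$,*
$$\tfrac12\langle u_*,G\rangle=\mathscr LG:=\tfrac12\operatorname{tr}(\Sigma A(G))+\int_Z\big(G(x)-a(G)\cdot x\big)\,\Lambda(dx). \tag{14}$$
*In particular, $\|u_*\|^2=d$. The equation $W^{-1}=A(p_W)$ has a unique positive definite solution $W$, and the following dichotomy holds.*

*(i) If $p_W\ge0$ on $S$, then $\Lambda=0$ and $\Sigma=W$.*

*(ii) If $p_W$ is negative somewhere on $S$, then $\Lambda\ne0$ and $\det\Sigma>\det W$.*

*Proof.* The functional $J$ is proper, strictly convex, lower semicontinuous and coercive. So it has a unique minimizer, which satisfies
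$$\tfrac12\langle u_*,u_*-G\rangle+\Psi(u_*)\le\Psi(G).$$
Replace $G$ by $G/\sqrt t$ and use $\Psi(bG)=\Psi(G)-\frac d2\log b$. This gives (9).

Since $A(u_*)\succ0$, we have $u_*\ge c|x|^2$ on $S$ near $0$, so $Z$ is compact. If $a(G)=0$ and $G>0$ on $Z$, then $\Psi(u_*+\tau G)<\infty$ for small $\tau>0$. Differentiating $J$ at $\tau=0$ gives
$$\ell(G):=\tfrac12\langle u_*-p_\Sigma,G\rangle\ge0.$$
By adding small multiples of $|x|^2$, the same holds whenever $a(G)=0$ and $G\ge0$ on $Z$. Thus $\ell$ defines a positive functional on a subspace of $C(Z)$ that contains the strictly positive function $|x|^2$. The Riesz extension and representation theorems provide $\Lambda$, and (14) holds when $a(G)=0$. For general $G$, subtract $a(G)\cdot x$, which is orthogonal to $u_*$ and annihilated by $A$. Taking $G=u_*$ gives $\|u_*\|^2=d$.

Let $J_0$ be $J$ without the constraint $G\ge0$ on $S$. It too has a unique minimizer, characterized by $G=p_{A(G)^{-1}}$. This gives existence and uniqueness of $W$, and $\|p_W\|^2=d$.

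In case (i), $u_*=p_W$. Hence $\Sigma=W$ and $\Lambda(|x|^2)=\ell(|x|^2)=0$. In case (ii), $J_0(u_*)>J_0(p_W)$. The two norms are equal, so $\det\Sigma>\det W$. If $\Lambda$ vanished, (14) would give $u_*=p_\Sigma$, and $u_*$ would minimize $J_0$, a contradiction. ∎

The polynomial $p_W$ depends only on $T$ and $D^2f(0)$. For a curve with curvature vector $\gamma\mathbf n$ at $0$, where $|\mathbf n|=1$,
$$W=(2+\gamma^2)^{-1/2},\qquad p_W=W\,\big(|Px|^2+\gamma\,\mathbf n\cdot x\big).$$

**Error in the Quantity of Interest.** The measure $\bar\nu_n=\frac1n\sum_{k=1}^n\nu_k$ is the average of all $M$ single-measurement posteriors computed in (1). It is the counterpart of the average in [5]. The formula for $\mathscr L$ in (14) defines a bounded functional on $C_0^2$. Subtracting a constant, we may assume that the quantity of interest $\phi\in C^2(B)$ has true value $\phi(0)=0$.

**Theorem 2 (Large Bins).** *Let Assumption 1 hold, and let $n\to\infty$ and $m/M^{1/3}\to\infty$. The following limits hold in probability, for every $\phi\in C_0^2$ and every sufficiently small $r>0$.*

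*(a) The law of $n^{1/4}Px$ under $\nu_n$ tends to $\mathscr N(0,\Sigma)$ in total variation, and*
$$\sqrt n\,\bar\nu_n(\phi)\to2\mathscr L\phi,\qquad \sqrt n\,\bar\nu_n(|x|>r)\to2\Lambda(Z).$$

*(b) If moreover $m/M^{1/2}\to\infty$, then*
$$\sqrt n\,\nu_n(\phi)\to\mathscr L\phi,\qquad \sqrt n\,\nu_n(|x|>r)\to\Lambda(Z).$$

*The mass $\Lambda(Z)$ is positive if and only if $p_W$ is negative somewhere on $S$.*

*Proof.* Here $\lambda=0$, so the Gaussian limit is Theorem 1(b). Theorem 1(c) gives
$$\sqrt n\,h_{\bar\nu_n}=(H_n+h_n-h_0)/\sqrt n\to u_*.$$
By (14), $\sqrt n\,\bar\nu_n(\phi)\to2\mathscr L\phi$ for polynomials. These are dense in $C_0^2$, so Lemma 1 extends the limit to all $\phi$. For $r<\operatorname{dist}(0,Z)$, enclose the indicator of $\{|x|>r\}$ between smooth functions that vanish near $0$ and equal one on $Z$. This proves (a).

For (b), the same argument applies once we know that $\sqrt n\,h_n\to u_*/2$. We work along a realization as in the proof of Theorem 1, and note that $m/n\to\infty$. Fix $t\in(0,1)$, and put $j=\lfloor tn\rfloor$ and $E=\sum_{k=j}^{n-1}\varepsilon_k^2$. By (13),
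$$\psi_j-\psi_n\to\tfrac d4\log(1/t).$$
Since $\varepsilon_k\le\sqrt E$ for $j\le k<n$, Proposition 1(b) and (c) give
$$E\max\{c,1-C\sqrt E\}\le\tfrac d4\log(1/t)+o(1),\qquad (n-j)\,\varepsilon_n^2\le E\,e^{CE+o(1)}.$$
Letting $n\to\infty$ and then $t\uparrow1$, we obtain $\limsup n\varepsilon_n^2\le d/4$.

On the other hand, $u_*\ge0$ on $S$. On $S\cap O$ we have $\sqrt n\,u_*(x)=\frac12w\cdot\Sigma^{-1}w+o(1)$, uniformly for bounded $w=n^{1/4}Px$. The Gaussian limit therefore gives $\liminf\sqrt n\,\nu_n(u_*)\ge d/2$. Hence
$$\big\|\sqrt n\,h_n-\tfrac12u_*\big\|^2=n\varepsilon_n^2-\sqrt n\,\nu_n(u_*)+\tfrac d4\to0.\qquad∎$$

## 5 Model Problem

Let $N$ be the nilpotent shift on $\mathbb R^4$. The affine-parametric system with matrix $I-yN$ and right-hand side $(1,0,0,0)^\top$ has the solution $(1,y,y^2,y^3)^\top$. We observe two linear functionals of it,
$$\mathscr G(y)=\big(y,\ y^2-\tfrac85y^3\big),\qquad y\in[-1,1],$$
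with the uniform prior, $\Gamma=I$ and $y_0=0$. The first observation alone identifies $y$.

Here $W=6^{-1/2}$ and $p_W=Wp$ with $p=x_1^2+2x_2$. On $S$ we have $p=y^2(3-3.2y)$. This equals $-1/5$ at $x^*=\mathscr G(1)=(1,-3/5)$, so case (ii) of Proposition 2 applies. To solve the obstacle problem, put
$$b=\frac1{5(e^{34/25}-2)}<0.11,\qquad g=p+b\,(R_{x^*}-x_1).$$
Then $g(x^*)=0$, $a(g)=0$ and $A(g)=\langle p,g\rangle=6-b/5$. On $S$,
$$g=y^2(3-3.2y)+b\,(e^{w}-1-y),\qquad w=y-0.6y^2+0.96y^3.$$
For $y\le0.9$, the inequality $e^w\ge1+w$ gives
$$g\ge y^2\big(3-0.6b-(3.2-0.96b)y\big)\ge0.$$
On $[0.9,1]$ we have $dg/dy\le-2.376+0.11\,(2.68\cdot3.9-1)<0$, and $g$ vanishes at $y=1$. Thus $g\ge0$ on $S$. Now set
$$\Sigma=(6-b/5)^{-1/2},\qquad u_*=\Sigma g,\qquad \Lambda=\tfrac12b\Sigma\,\delta_{x^*}.$$
These satisfy $A(u_*)=\Sigma^{-1}$ and (14). By convexity, $J(G)-J(u_*)\ge\Lambda(G)\ge0$ whenever $\Psi(G)<\infty$, so $u_*$ is indeed the minimizer.

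For $M^{1/2}\ll m\ll M$, Theorem 2 shows that every small neighborhood of the false parameter $y=1$ has mass
$$\big(\tfrac12b\Sigma+o_P(1)\big)\sqrt{m/M},\qquad \tfrac12b\Sigma\approx0.0216.$$
The full posterior gives such a neighborhood mass exponentially small in $M$. If the prior is restricted to $[-1,0.9]$, then case (i) applies and the limiting variance at $y_0=0$ changes from $(6-b/5)^{-1/2}$ to $6^{-1/2}$.

*Remark 2.* The change of variance is small in this example, but it is unbounded in general. Suppose that a plane curve $S$ has the form $x_2=\gamma x_1^2/2+o(x_1^2)$ near $0$, with $\gamma>0$, and also passes through $(0,-\tau)$, with $0<\tau\le1$. From $u_*(0,-\tau)\ge0$ and $\|u_*\|=1$ we get
$$\tau\,\partial_2u_*(0)\le(e^{\tau^2}-1-\tau^2)^{1/2}\le\tau^2.$$
Hence $A(u_*)\le\sqrt2+\gamma\tau$, so that $\Sigma/W\ge\sqrt{2+\gamma^2}/(\sqrt2+\gamma\tau)$.

## 6 Conclusion

For Gaussian noise and under Assumption 1, passing bin averages on as priors gives an asymptotically Gaussian distribution around the true response, provided that $n\to\infty$ and $m/\log^2n\to\infty$. The critical bin size is $M^{1/3}$. Well below it, the limit depends only on the Fisher information. Well above it, the curvature of the forward map enters, and so does the remote part of the support exactly when $p_W$ is negative somewhere on it.

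The analysis takes the single-measurement posteriors to be exact and the bins to be of equal size. For $M^{1/3}\ll m\lesssim M^{1/2}$, the mass on false responses has been determined only for the mean over the bins.

## References

1. R. Berthier, *Incremental learning in diagonal linear networks*, J. Mach. Learn. Res. **24** (2023).
2. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
3. L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim. **3** (2022), arXiv:2105.08368.
4. R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu, *Singularity, misspecification and the convergence rate of EM*, Ann. Statist. **48** (2020), 3161–3182.
5. R. N. Gantner, C. Schillings, and Ch. Schwab, *Binned multilevel Monte Carlo for Bayesian inverse problems with large data*, Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016.
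6. H. M. Hudson and R. S. Larkin, *Accelerated image reconstruction using ordered subsets of projection data*, IEEE Trans. Med. Imaging **13** (1994), 601–609.
7. M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, *On the arithmetic and geometric fusion of beliefs for distributed inference*, IEEE Trans. Automat. Control **69** (2024), arXiv:2204.13741.
8. L. B. Lucy, *An iterative technique for the rectification of observed distributions*, Astron. J. **79** (1974), 745–754.
9. C. Pouchol and O. Verdier, *The ML-EM algorithm in continuum: sparse measure solutions*, Inverse Problems **36** (2020), arXiv:1909.01966.
10. W. H. Richardson, *Bayesian-based iterative method of image restoration*, J. Opt. Soc. Amer. **62** (1972), 55–59.
11. B. Wu and C. A. Uribe, *Frequentist guarantees of distributed (non)-Bayesian inference*, arXiv:2311.08214 (2023).
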